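# A cosine law for the body rotation of thrust vectoring UAVs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coplanar multirotor must turn its body as much as the required force turns. This paper asks how much of that rotation can be avoided when the force may lie anywhere in a body-fixed cone of half-angle $\theta<90^\circ$. The cost is the time integral of the angular speed. The position trajectory is known in advance, avoids free fall and is tracked exactly, while heading, initial attitude and torque are unconstrained. The worst-case ratio between the least rotation of the thrust vectoring vehicle and that of the coplanar one is shown to equal $\cos\theta$ if and only if $\theta\le30^\circ$. For wider cones it is strictly larger than $\cos\theta$ and at most $\frac12\sqrt{1+1/\sin\theta}$. The upper bounds follow from a min-max mean on the sphere that contracts Lipschitz constants. When the force may point in every direction, the saving requires a discontinuous planner: a planner that depends continuously on the trajectory saves at most the fixed angle $2\theta$ in the worst case, however long the maneuver.

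## 1 Introduction

Unmanned Aerial Vehicles (UAVs) with tilted or tiltable propellers can change the direction of the control force without turning the airframe. A common model confines the force to a cone around the vertical body axis. The attitude is then no longer fixed by the position trajectory, and a planner must select it.

Hua et al. [1] and Franchi et al. [2] give priority to position and use the remaining freedom to approach a desired orientation. Invernizzi and Lovera [3] generate the reference attitude by a differential equation, with a projection that enforces the cone constraint. This idea is developed further in [4], for nominal forces confined to an open half-space. More recently, reference shaping under a moving conic constraint was studied in [5], and Franchi and Bazzana [6] chose the attitude that minimizes an allocation cost. These works address feasibility, stability or actuator effort. The amount of body rotation that a given tilt range is guaranteed to save does not appear to have been studied.

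Geometrically, the question is by what factor a curve on the unit sphere can be shortened if each point may move by at most $\theta$. In the plane, long segments rule out any factor below one, so the saving is an effect of curvature. A great circle can be replaced by a parallel, which suggests the factor $\cos\theta=1-\theta^2/2+O(\theta^4)$. The closest existing tool seems to be the parallel transport coupling behind Ollivier's coarse Ricci curvature [7]. It gives $1-\theta^2/4+O(\theta^4)$, which is half of that saving (Remark 1).

Here the factor $\cos\theta$ is proved for every trajectory when $\theta\le30^\circ$, and is shown to fail for every larger angle. The proof applies a mountain-pass value [8] to the work function of metrical task systems [9]. Averages of work functions are used in convex body chasing [10], and the control of a min-max value through its critical points is familiar from generating functions [11]. The new ingredient is the mean constructed in Section 4. An obstruction in the spirit of [12] then shows that continuous planners cannot guarantee any factor below one.

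Sections 2 and 3 introduce the model and the cost. Section 4 presents the planner and the main result, and Section 5 treats continuous planners. Section 6 evaluates the bounds. The longer proofs are collected in the Appendix.

## 2 Mathematical modelling

### 2.1 Kinematics

The hat map is defined by $\hat\omega y=\omega\times y$. The attitude $R\in\mathrm{SO}(3)$ obeys $\dot R=R\hat\omega$, and $b=Re_3\in\mathbb S^2$ is the vertical body axis. Geodesic distance and curve length on $\mathbb S^2$ are denoted by $d$ and $\ell$.

Throughout, $0<\theta<\pi/2$, and
$$D(n)=\{x\in\mathbb S^2:\ d(x,n)\le\theta\}.$$
This cap is geodesically convex. Its boundary circle is $\partial D(n)$.

### 2.2 Dynamics

The model is that of [3]:
$$m\ddot x=-mge_3+Rf_c,\qquad I\dot\omega=-\omega\times I\omega+\tau_c .$$
The torque $\tau_c$ is arbitrary, and the force satisfies
$$f_c^Te_3\ge\|f_c\|\cos\theta,\qquad \|f_c\|\le f_M. \tag{1}$$
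The coplanar vehicle corresponds to $\theta=0$.

## 3 Desired trajectory and rotation cost

Let $x_d:[0,T]\to\mathbb R^3$ be smooth, and assume that $f=m(\ddot x_d+ge_3)$ satisfies $0<\|f\|<f_M$. The curve $n=f/\|f\|$ is called the *command*. Every smooth curve on $\mathbb S^2$ is the command of some trajectory, obtained by fixing $\|f\|$ and integrating twice. Exact tracking requires $f_c=R^Tf$, so (1) reduces to
$$b(t)\in D(n(t))\qquad\forall t\in[0,T]. \tag{2}$$

**Definition 1.** The rotation cost $J_\theta(n)$ is the infimum of $\int_0^T\|\omega\|\,dt$ over smooth attitude motions satisfying (2).

**Proposition 1** (Reduction to the sphere). *$J_\theta(n)$ is the infimum of $\ell(b)$ over smooth curves $b$ satisfying (2).*

*Proof.* One always has $\|\dot b\|\le\|\omega\|$. Conversely, given $b$, solve $\dot R=(b\times\dot b)^\wedge R$ with $R(0)e_3=b(0)$. Then $Re_3=b$ and $\|\omega\|=\|\dot b\|$. ∎

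By the same argument, the cost for the coplanar vehicle is $\ell(n)$. The object of this paper is the worst-case ratio
$$\Lambda(\theta)=\sup_{\ell(n)>0}\frac{J_\theta(n)}{\ell(n)} .$$
For commands that stay in a fixed hemisphere, the problem is elementary.

**Proposition 2** (Commands in a cap). *Let $\theta<\rho\le\pi/2$. Over commands with $d(n(t),e_3)\le\rho$, the supremum of $J_\theta(n)/\ell(n)$ is $a=\sin(\rho-\theta)/\sin\rho$, and a static map $n\mapsto b$ guarantees this ratio. In particular, $\Lambda(\theta)\ge\cos\theta$.*

*Proof.* Keep the longitude and replace the colatitude $r$ by $\chi(r)=\arcsin(a\sin r)$. Parallels are scaled by $a$, and meridians by $\chi'=a\cos r/\cos\chi\in[0,a]$. The displacement $r-\chi(r)$ is increasing and equals $\theta$ at $r=\rho$. Hence (2) holds and $\ell(b)\le a\,\ell(n)$.

Conversely, let $n$ run repeatedly around the parallel $r=\rho$. A feasible $b$ has colatitude in $[\rho-\theta,\rho+\theta]$, where the sine is at least $\sin(\rho-\theta)$. Its longitude differs from that of $n$ by less than $\pi/2$. Thus
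$$\ell(b)\ge\sin(\rho-\theta)\left(\frac{\ell(n)}{\sin\rho}-\pi\right),$$
and it remains to let $\ell(n)\to\infty$. The last claim is the case $\rho=\pi/2$. ∎

**Remark 1.** For arbitrary commands, the coupling of [7] gives a first upper bound. Let $u$ be a parallel unit tangent field along $n$, and put $b=\cos\theta\,n+\sin\theta\,u$. Then $\|\dot b\|=\|\dot n\|\sqrt{1-\sin^2\theta\sin^2\alpha}$, where $\alpha$ is the angle between $u$ and $\dot n$. Averaging over $u(0)$ yields
$$\Lambda(\theta)\le\kappa_{\rm lin}(\theta):=\frac2\pi\int_0^{\pi/2}\sqrt{1-\sin^2\theta\sin^2\alpha}\;d\alpha=1-\frac{\theta^2}4+O(\theta^4).$$

## 4 Attitude planner design

Define the continuous function
$$\kappa(\theta)=\begin{cases}\cos\theta,&\theta\le\pi/6,\\[2pt] \frac12\sqrt{1+1/\sin\theta},&\theta\ge\pi/6.\end{cases}$$

### 4.1 A min-max mean

Remark 1 uses the ordinary average over $\partial D(n)$. It is now replaced by a nonlinear mean of two values on that circle. Set
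$$\Gamma(k)=\begin{cases}\arccos\dfrac{|k|\cot\theta}{\sqrt{1-k^2}},&|k|\le\sin\theta,\\[4pt]0,&|k|\ge\sin\theta,\end{cases}\qquad H(k)=\int_0^k\Gamma(k')\,dk' .$$
The function $\Gamma$ is continuous with values in $[0,\pi/2]$, and $H$ is bounded and $C^1$.

For $x\in\partial D(n)$, let $x^\delta=\exp((\pi+\delta)\hat n)\,x$. This is the opposite point of the circle, advanced by the angle $\delta$. Given a continuous $W:\mathbb S^2\to\mathbb R$, define on $\partial D(n)\times\mathbb R^2$
$$F(x,\delta,k)=W(x)+W(x^\delta)-k\delta+H(k). \tag{3}$$

**Definition 2.** A continuous path $\tau\in\mathbb R\mapsto(x,\delta,k)$ is *admissible* if $\delta$ and $k$ both tend to $+\infty$ as $\tau\to+\infty$, and both tend to $-\infty$ as $\tau\to-\infty$. The mean of $W$ at $n$ is
$$\mathcal MW(n)=\frac12\ \inf_{\text{admissible paths}}\ \sup_\tau F .$$

**Proposition 3** (Contraction). *The value $\mathcal MW(n)$ depends only on the restriction of $W$ to $\partial D(n)$, and*
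$$\min_{\partial D(n)}W\le\mathcal MW(n)\le\max_{\partial D(n)}W. \tag{4}$$
*If $W$ is 1-Lipschitz, then $\mathcal MW$ is $\kappa(\theta)$-Lipschitz.*

*Proof.* See Appendix A.1. ∎

The choice of $\Gamma$ has the following motivation. At a critical point of (3), $k$ fixes the derivatives of $W$ along the circle at both points, but the radial derivatives are unknown. The term $H$ imposes the offset $\delta=\Gamma(k)$, which limits their combined effect whatever their signs.

### 4.2 Reference attitude computation

Let $n_0,\dots,n_N$ be samples of the command. Define the work functions
$$W_0=0,\qquad W_i(x)=\min_{y\in D(n_{i-1})}\big(W_{i-1}(y)+d(y,x)\big). \tag{5}$$
Thus $W_i(x)$ is the least length of a chain that visits $D(n_0),\dots,D(n_{i-1})$ in order and ends at $x$. The planner minimizes $W_N$ over $D(n_N)$ and traces the minimizers in (5) backwards, obtaining points $y_i\in D(n_i)$. The mean $\mathcal M$ is needed only in the analysis.

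**Proposition 4** (Guaranteed saving). *Every command satisfies $J_\theta(n)\le\kappa(\theta)\,\ell(n)$.*

*Proof.* Each $W_i$ is 1-Lipschitz, and therefore $W_i=W_{i-1}$ on $D(n_{i-1})$. Proposition 3 gives
$$\mathcal MW_i(n_i)\le\mathcal MW_i(n_{i-1})+\kappa\,d(n_{i-1},n_i)=\mathcal MW_{i-1}(n_{i-1})+\kappa\,d(n_{i-1},n_i).$$
Summing over $i$ and using (4) at both ends,
$$\sum_{i=1}^N d(y_{i-1},y_i)=\min_{D(n_N)}W_N\le\mathcal MW_N(n_N)\le\kappa(\theta)\sum_{i=1}^N d(n_{i-1},n_i). \tag{6}$$

Now fix $0<\theta'<\theta$. Choose $0=t_0<\dots<t_N=T$ so that $n$ has length at most $\theta-\theta'$ on each subinterval. Apply (6) to $n_i=n(t_i)$ with caps of radius $\theta'$.

For $t\in[t_{i-1},t_i]$, both $y_{i-1}$ and $y_i$ lie in the convex cap of radius $\theta$ around $n(t)$, and so does the arc joining them. Let $b$ traverse this arc with a smooth monotone time law whose derivatives all vanish at the endpoints. Then $b$ is smooth, satisfies (2), and has $\ell(b)\le\kappa(\theta')\ell(n)$. Letting $\theta'\to\theta$ completes the proof. ∎

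**Remark 2.** Replacing $y_0$ by a prescribed initial axis in the interior of $D(n(0))$ adds at most $2\theta$ to the cost. Likewise, the command can be planned in consecutive blocks, at an extra cost of at most $2\theta$ per block.

### 4.3 The threshold

The change of formula in $\kappa$ at $30^\circ$ marks a change in the problem itself.

**Proposition 5** (Wide cones). *If $\pi/6<\theta<\pi/2$, there are $\varepsilon>0$ and arbitrarily long commands with $J_\theta(n)\ge(\cos\theta+\varepsilon)\,\ell(n)$.*

*Proof.* See Appendix A.2. ∎

These commands follow great circles and turn slightly left and right in alternation. A body axis that stays on one side loses at inner corners and gains at outer ones, relative to the first-order estimate. The balance has the sign of $2\sin\theta-1$.

Propositions 2, 4 and 5 together give the main result.

**Theorem 1** (Cosine law). *If $0<\theta\le\pi/6$, then*
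$$\Lambda(\theta)=\cos\theta .$$
*If $\pi/6<\theta<\pi/2$, then*
$$\cos\theta<\Lambda(\theta)\le\tfrac12\sqrt{1+1/\sin\theta}.$$

## 5 Continuous planners

A *planner* assigns to every command on $[0,T]$ a Lipschitz curve $b$ satisfying (2). It may use the whole future of the command. It is *continuous* if convergence of commands in $C^\infty$ implies uniform convergence of the corresponding curves $b$.

This class contains the continuous static maps defined on the whole sphere. It also contains planners given by locally Lipschitz differential equations, provided that they are initialized continuously and have solutions for every command.

**Proposition 6** (Obstruction). *For every continuous planner and every $L>0$, there is a command with $\ell(n)=L$ for which $\ell(b)\ge L-2\theta$. Some continuous planner achieves $\ell(b)=\max\{\ell(n)-2\theta,0\}$ for all commands.*

*Proof.* See Appendix A.3. ∎

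Hence any planner that guarantees a ratio below one must be discontinuous as a function of the command. Each planned motion can still be smooth in time, as in Proposition 4. By Proposition 2, the obstruction disappears when the commands are confined to a fixed hemisphere.

## 6 Numerical results

The table evaluates the bounds derived above. No simulation is involved.

| $\theta$ | Lower bound $\cos\theta$ | Upper bound $\kappa$ | Upper bound $\kappa_{\rm lin}$ |
|---|---|---|---|
| $15^\circ$ | 0.966 | 0.966 | 0.983 |
| $30^\circ$ | 0.866 | 0.866 | 0.934 |
| $45^\circ$ | 0.707 | 0.777 | 0.860 |
| $60^\circ$ | 0.500 | 0.734 | 0.771 |
| $75^\circ$ | 0.259 | 0.713 | 0.685 |

A $30^\circ$ cone guarantees a saving of about $13.4\%$, and no more. For the $60^\circ$ cone simulated in [3], the guaranteed saving is at least $26.6\%$ and strictly less than $50\%$. For very wide cones, Remark 1 gives the better upper bound.

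## 7 Conclusions

For exact tracking of a known trajectory with free heading, the worst-case reduction in total body rotation has been determined for all tilt limits up to $30^\circ$. It is the factor $\cos\theta$, and $30^\circ$ is precisely the angle beyond which this law fails. On unrestricted commands, no continuous planner guarantees a proportional saving.

The exact value of $\Lambda(\theta)$ above $30^\circ$ has not been determined. The results concern the integral of the angular speed and give no bound on its peak or on the torque.

## A Appendix

### A.1 Proof of Proposition 3

#### A.1.1 Elementary properties

By (3), only the values of $W$ on $\partial D(n)$ enter. Every admissible path meets $k=0$, where $F\ge2\min_{\partial D(n)}W$. The path with $x$ constant, $k=\tau$ and $\delta=\tau+H(\tau)/\tau$, extended continuously at $\tau=0$, is admissible. Along it, $-k\delta+H(k)=-\tau^2\le0$. This proves (4).

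The definition also gives $|\mathcal MW-\mathcal MW'|\le\sup|W-W'|$. Convolution over $\mathrm{SO}(3)$ approximates a 1-Lipschitz function uniformly by smooth 1-Lipschitz functions. It therefore suffices to treat smooth $W$ with $\|\nabla W\|\le1$.

Given $n_0,n_1\in\mathbb S^2$, put $t_1=d(n_0,n_1)$. Choose a unit vector $z$ such that $Q_t=\exp(t\hat z)$ satisfies $Q_{t_1}n_0=n_1$. On the fixed space $\partial D(n_0)\times\mathbb R^2$, define
$$F_t(x,\delta,k)=W(Q_tx)+W(Q_tx^\delta)-k\delta+H(k).$$
This function is $C^1$ in all its variables, and its inf-sup value is $2\mathcal MW(Q_tn_0)$.

#### A.1.2 Estimate at critical points

Write $n=Q_tn_0$, $x_1=Q_tx$, $x_2=Q_tx^\delta$ and $p_j=x_j\times\nabla W(x_j)$. Then $\|p_j\|\le1$, $p_j^Tx_j=0$, and
$$\partial_tF_t=z^T(p_1+p_2).$$
If $\alpha$ is the angular coordinate of $x$ on its circle, then
$$\partial_\alpha F_t=n^T(p_1+p_2),\qquad\partial_\delta F_t=n^Tp_2-k,\qquad\partial_kF_t=\Gamma(k)-\delta. \tag{7}$$

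Suppose that the three derivatives in (7) vanish. Then $n^Tp_j=(-1)^jk$ and $\delta=\Gamma:=\Gamma(k)$. Write $x_j=\cos\theta\,n+\sin\theta\,u_j$, with $u_j\perp n$. Since $p_j\perp x_j$,
$$p_j=(-1)^jk\,(n-\cot\theta\,u_j)+r_j\,n\times u_j$$
for some real $r_j$. The bound $\|p_j\|\le1$ gives
$$|k|\le\sin\theta,\qquad|r_j|\le r:=\sqrt{1-k^2/\sin^2\theta}.$$

Identify $n^\perp$ with $\mathbb C$ so that $u_1=1$ and $n\times u_1=i$. Then $u_2=-e^{i\Gamma}$, and
$$p_1+p_2=(k\cot\theta+ir_1)+e^{i\Gamma}(k\cot\theta-ir_2). \tag{8}$$
The modulus of (8) is convex in $(r_1,r_2)$, so it is largest at a vertex of $[-r,r]^2$. At a vertex, up to the common sign of $k$, each bracket equals $\sqrt{1-k^2}\,e^{\pm i\Gamma}$. The arguments of the two summands thus differ by $\Gamma$, $-\Gamma$ or $3\Gamma$. Since $0\le\Gamma\le\pi/2$,
$$|\cos(3\Gamma/2)|=|2\cos\Gamma-1|\cos(\Gamma/2)\le\cos(\Gamma/2).$$
Put $|k|=\sin h$, with $0\le h\le\theta$. Then
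$$\|p_1+p_2\|^2\le2(1-k^2)(1+\cos\Gamma)=2\cos^2h+2\sin h\cos h\cot\theta=1+\frac{\sin(2h+\theta)}{\sin\theta}.$$

If $3\theta\le\pi/2$, the right side is at most $1+\sin3\theta/\sin\theta=4\cos^2\theta$. In every case it is at most $1+1/\sin\theta$. Consequently,
$$|\partial_tF_t|\le2\kappa(\theta)\quad\text{at every critical point of }F_t. \tag{9}$$

#### A.1.3 Deformation of admissible paths

Fix $\varepsilon>0$. Every point of $[0,t_1]\times\partial D(n_0)\times\mathbb R^2$ has a neighbourhood on which some vector $v$, constant in the coordinates $(\alpha,\delta,k)$, satisfies
$$\partial_tF_t+v^T\nabla F_t<2\kappa+\varepsilon. \tag{10}$$
At a critical point take $v=0$, by (9). At any other point take a large multiple of $-\nabla F_t$, evaluated there.

Moreover, $|\partial_tF_t|\le2$ everywhere. By (7), a single unit coordinate vector, with the appropriate sign, satisfies (10) on each of the four regions $\pm k>4$ and $\pm\delta>4$. The remaining set is compact, so finitely many neighbourhoods suffice.

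Condition (10) is convex in $v$. A partition of unity therefore gives a smooth, bounded, time-dependent vector field satisfying (10) everywhere. Its flow from time $0$ to $t_1$ moves points by a bounded distance, so it maps admissible paths to admissible paths. Along each flow line, $F_t$ increases by at most $(2\kappa+\varepsilon)t_1$. Hence
$$2\mathcal MW(n_1)\le2\mathcal MW(n_0)+(2\kappa+\varepsilon)\,d(n_0,n_1).$$
Let $\varepsilon\to0$ and exchange $n_0$ and $n_1$. ∎

### A.2 Proof of Proposition 5

Write $s=\sin\theta$ and $c=\cos\theta$, and define
$$G(\varphi)=\int_\varphi^\theta\sqrt{1-c^2/\cos^2y}\;dy,\qquad|\varphi|\le\theta .$$
Then $G\ge0$, with equality only at $\varphi=\theta$, and $G(\varphi)+G(-\varphi)=2G(0)>0$.

#### A.2.1 A single leg

Suppose that $n$ runs along a great circle for a length $3\pi$. Take this circle as the equator, with longitude $\lambda$ increasing in the direction of travel and latitude $\varphi$ positive on the left. A feasible $b$ has $|\varphi|\le\theta$, and its lifted longitude stays within $\theta$ of that of $n$. Its longitude increment thus satisfies $\Delta\ge3\pi-2\theta>2\pi$.

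Let $\varphi_0,\varphi_1$ be the initial and final latitudes of $b$. The claim is that, for some $\sigma\in\{\pm1\}$,
$$\ell(b)\ge c\,\Delta+G(\sigma\varphi_0)+G(\sigma\varphi_1). \tag{11}$$

Let $\mu$ be the maximum of $|\varphi|$ along $b$, attained at $\varphi=\sigma\mu$. The Cauchy–Schwarz inequality gives
$$\|\dot b\|=\sqrt{\cos^2\varphi\,\dot\lambda^2+\dot\varphi^2}\ge\cos\mu\;\dot\lambda+\sqrt{1-\cos^2\mu/\cos^2\varphi}\;|\dot\varphi| .$$
Therefore $\ell(b)\ge\Phi(\mu)$, where
$$\Phi(\nu)=\Delta\cos\nu+\sum_{j=0}^1\int_{\sigma\varphi_j}^\nu\sqrt{1-\cos^2\nu/\cos^2y}\;dy .$$
The function $\Phi$ is continuous on $[\mu,\theta]$. In the interior of this interval,
$$\Phi'(\nu)=-\sin\nu\left(\Delta-\sum_{j=0}^1\arccos\frac{\tan(\sigma\varphi_j)}{\tan\nu}\right)\le0 .$$
Thus $\Phi(\mu)\ge\Phi(\theta)$, which is (11).

#### A.2.2 A single corner

Let two legs meet at $v$ with a left turn $\gamma$, negative for a right turn. On $D(v)$, let $(\lambda^-,\varphi^-)$ and $(\lambda^+,\varphi^+)$ be the coordinates of the incoming and outgoing legs, both centred at $v$.

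When (11) is summed over consecutive legs, each leg contributes $3\pi c$. A corner between legs with signs $\sigma,\sigma'$ contributes at least
$$e_{\sigma\sigma'}(\gamma)=\min_{D(v)}\Big\{\big[c\lambda^-+G(\sigma\varphi^-)\big]+\big[-c\lambda^++G(\sigma'\varphi^+)\big]\Big\}. \tag{12}$$
If $\sigma\ne\sigma'$, this tends to $2G(0)$ as $\gamma\to0$. Put $e(\gamma)=e_{++}(\gamma)$. By reflection, $e_{--}(\gamma)=e(-\gamma)$.

Both brackets in (12) are smooth in the interior of $D(v)$, with gradients of norm one. Following the negative gradient of the first bracket does not increase their sum, and reaches $\partial D(v)$ in finite time. The minimum is therefore attained on $\partial D(v)$.

Parametrize this circle by the angle $\beta$ from the left normal of the incoming leg, positive forwards. Then $\sin\varphi^-=s\cos\beta$ and $\tan\lambda^-=(s/c)\sin\beta$. Let $U(\beta)=c\lambda^-+G(\varphi^-)$. The corresponding angle for the outgoing leg is $\beta+\gamma$, so
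$$e(\gamma)=\min_\beta\big(U(\beta)+U(-\beta-\gamma)\big).$$
One has $U(0)=0$, and differentiation gives
$$U'(\beta)=\frac{c^2s\cos\beta+s^2\sin\beta\,|\sin\beta|}{1-s^2\cos^2\beta}=\begin{cases}s\,\dfrac{\cos\beta+s}{1+s\cos\beta},&0\le\beta\le\pi,\\[8pt]s\,\dfrac{\cos\beta-s}{1-s\cos\beta},&-\pi\le\beta\le0.\end{cases}$$
It follows that $U(\beta)=s\beta+q(\beta)+O(|\beta|^5)$, where
$$q(\beta)=\begin{cases}A|\beta|^3,&\beta\le0,\\-B\beta^3,&\beta\ge0,\end{cases}\qquad A=\frac{s(1+s)}{6(1-s)}>B=\frac{s(1-s)}{6(1+s)} .$$

The function $U(\beta)+U(-\beta)=2G(\varphi^-)$ vanishes only at $\beta=0$. The minimizers therefore tend to $0$ with $\gamma$. Furthermore,
$$q(\beta)+q(-\beta-\gamma)=(A-B)|\beta|^3+O\big(|\gamma|(\beta^2+\gamma^2)\big).$$
Comparison with $\beta=0$ shows that the minimizers are $O(|\gamma|)$, and hence
$$e(\gamma)=-s\gamma+\min_{\beta_1+\beta_2=-\gamma}\big(q(\beta_1)+q(\beta_2)\big)+O(|\gamma|^5).$$

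The last minimum is attained at a point with $q'(\beta_1)=q'(\beta_2)$. Either $\beta_1=\beta_2$, or $\{\beta_1,\beta_2\}=\{-\xi,w\xi\}$ with $\xi>0$ and $w=\sqrt{A/B}=(1+s)/(1-s)$.

- For $\gamma>0$, only the first case is possible. The minimum is $A\gamma^3/4$.
- For $\gamma<0$, the two cases give $-B|\gamma|^3/4$ and $-A|\gamma|^3/(w-1)^2$. The second is smaller, because $A=Bw^2$.

Since $w-1=2s/(1-s)$, for $\gamma>0$ one obtains
$$\eta:=e(\gamma)+e(-\gamma)=\frac{A\,(2s-1)}{4s^2}\,\gamma^3+O(\gamma^5). \tag{13}$$

#### A.2.3 Full command

Let $s>1/2$. By (13), $\gamma>0$ can be fixed so small that
$$\eta>0,\qquad|e(\pm\gamma)|\le G(0)/3,\qquad e_{\sigma,-\sigma}(\pm\gamma)\ge G(0).$$
Take $2K+1$ legs of length $3\pi$, with alternating turns $\gamma$ and $-\gamma$. A time law whose derivatives all vanish at the corners makes this a smooth command.

Given a feasible $b$, assign to each leg a sign for which (11) holds, and group the $2K$ corners into consecutive pairs. If the three legs adjacent to a pair have the same sign, the pair contributes at least $\eta$. Otherwise it contributes at least $2G(0)/3\ge\eta$. Each of the two ends of the command contributes at least $-\theta$. Hence
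$$\ell(b)\ge c\,\ell(n)+K\eta-2\theta,\qquad\ell(n)=3\pi(2K+1).$$
For large $K$, this proves the claim with any $0<\varepsilon<\eta/(6\pi)$. ∎

### A.3 Proof of Proposition 6

#### A.3.1 Lower bound

If $L<\pi$, a geodesic arc of length $L$ suffices. Otherwise write $L=N\pi+r$, with $N\ge1$ and $0\le r<\pi$. The argument uses a family of broken geodesics of the kind introduced in [13].

Let $\zeta(\tau)=(\cos\tau,0,\sin\tau)$ for $\tau\in[-r/2,\,N\pi+r/2]$. Its $i$-th half circle, $\tau\in[(i-1)\pi,i\pi]$, joins the points $\pm e_1$ and has midpoint $o_i=(-1)^{i-1}e_3$. For $y=(y_1,\dots,y_N)\in\prod_iD(o_i)$, replace this half circle by the one with the same endpoints that passes through $y_i$. The resulting curve still has length $L$.

Fix a smooth, strictly increasing time law $\tau(t)$ whose derivatives all vanish when $\tau\in\pi\mathbb Z$. This gives smooth commands $n_y$ that depend continuously on $y$ in $C^\infty$. The time $t_i(y)$ at which the $i$-th half circle passes through $y_i$ is also continuous in $y$. Let $b_y$ be the output of the planner.

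The projection $\Pi$ onto the first two coordinates maps $D(o_i)$ homeomorphically onto the disc $\mathcal B$ of radius $\sin\theta$. Put
$$a_i=\Pi y_i,\qquad v_i(a)=\Pi\,b_y(t_i(y)).$$
Each $v_i$ is continuous on $\mathcal B^N$. If $a_i\in\partial\mathcal B$, then (2) gives
$$\cos\theta\le b_y(t_i)^Ty_i=v_i^Ta_i+\cos\theta\;b_y(t_i)^To_i ,$$
so that $v_i^Ta_i\ge0$.

Let $P$ be the nearest-point projection onto $\mathcal B$. By Brouwer's theorem, the map $a\mapsto\big(P(a_i-v_i(a))\big)_{i=1}^N$ has a fixed point in $\mathcal B^N$. If $v_i\ne0$ there, then $a_i\in\partial\mathcal B$ and $v_i$ is a negative multiple of $a_i$, a contradiction. Hence $b_y(t_i)=\pm o_i$ for every $i$. The sign is positive because $d(b_y(t_i),o_i)\le2\theta<\pi$.

Thus $b_y$ visits $o_1,\dots,o_N$ in order, and consecutive points of this list are antipodal. The endpoints of $n_y$ lie at distance $(\pi+r)/2$ from $o_1$ and $o_N$, respectively. Therefore
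$$\ell(b_y)\ge(N-1)\pi+2\left(\frac{\pi+r}2-\theta\right)=L-2\theta .$$

#### A.3.2 Attainment

Let $\theta_0=\min\{\theta,\ell(n)/2\}$. Hold $b$ at the point of $n$ with arc length $\theta_0$ until the command reaches that arc length. Then follow $n$, and stop at arc length $\ell(n)-\theta_0$. This curve is Lipschitz, satisfies (2), and has length $\max\{\ell(n)-2\theta,0\}$. Under $C^1$ convergence of commands, arc lengths and arc-length parametrizations converge uniformly, so the planner is continuous. ∎
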